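# Output agreement in networks with cycles: sharp limits of the feasibility condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monshizadeh and De Persis obtain optimal output agreement in nonlinear networks under a feasibility condition, which asks for edge states that balance the nodal injections. When edge states are differences of nodal positions, such a vector need not be a physical state. We determine what it still guarantees. For lossless microgrids on any connected graph, we give explicit cycle inequalities under which a feasible vector guarantees a stable physical equilibrium for all line weights. Outside a set of measure zero, these inequalities are also necessary. They can certify operating points with line angles beyond $\pi/2$, and over all microgrids their constant cannot be improved by any controller. For multivariable edges whose Hessians vary by at most a fixed factor $\kappa>1$ on the unit ball, the worst-case admissible size of the feasible vector is exponentially small in the number of nodes.

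## I. Introduction

Steady states of physical networks obey two laws: flows balance at the nodes, and relative positions sum to zero around the cycles. Passivity-based designs are often written in edge coordinates, where only the first law is visible.

This is the case in the work of Monshizadeh and De Persis [11] on unmatched disturbances and algebraic constraints. They assume that some vector $\bar\eta$ in the convexity domain of the edge Hamiltonians balances the injections, and prove optimal output agreement for solutions starting near the corresponding equilibrium. In their microgrid, however, the edge state is a vector of angle differences. On a graph with cycles, a neighborhood of $\bar\eta$ may contain no such vector. We ask how far their conclusion extends to physical states.

The distinction between the two laws, and its absence on trees, is well known [5]. Equilibria with all line angles below $\pi/2$ are called *cohesive*. They are classified by winding numbers [9] and can be found by convex optimization [4], [7], and explicit tests are given in [5], [8]. Closest to our question are Neupane and Cui [12] and Bačić et al. [2]. They start from a balancing flow and obtain a cohesive equilibrium when a weighted cycle residual is small. Their conditions depend on the line weights and do not reach the stable noncohesive equilibria that are known to occur [4].

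Our contributions are as follows.

i) We characterize, up to a null set, the feasible vectors of a lossless microgrid that guarantee a stable physical equilibrium for all line weights.

ii) We show that the constant in this characterization is optimal for arbitrary controllers.

iii) We show that multivariable edges with locally bounded conditioning require an exponentially small feasible vector in the worst case, and that an exponentially small one suffices.

The stability results are local, and the counterexamples use edge weights of widely different sizes.

Section II studies the existence of physical equilibria, and Section III relates them to the closed loop. Section IV contains the characterization for microgrids, and Section V concludes. The proofs are in Section VI.

**Notation.** The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple and connected, with $N\ge2$ nodes and incidence matrix $B$. Each edge $k$ gives two *arcs*, $e=(i,j)$ and $-e=(j,i)$. For $x\in\mathbb R^{\mathcal E}$ we put $x_e=B_{ik}x_k$, so that $x_{-e}=-x_e$ and $(B^T\theta)_e=\theta_i-\theta_j$. Paths and cycles are simple and directed, and cycles have at least three nodes. For a path or cycle $C$, let $x(C)=\sum_{e\in C}x_e$. The set of arcs leaving $S\subset\mathcal V$ is $\partial S$, and $|\cdot|$ is the Euclidean norm.

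## II. Analysis

We take the model of [11] with linear nodes and desired output $y^*=0$:
$$
M_i\dot y_i=-A_iy_i+\sigma_i+u_i+\delta_i,\qquad
\dot\eta=(B^T\otimes I)y,\qquad \sigma=-(B\otimes I)\nabla H(\eta). \tag{1}
$$
Here $y_i,\eta_k\in\mathbb R^m$, the disturbances $\delta_i$ are constant, and $A_i>0$, $M_i\ge0$ are scalars. A node with $M_i=0$ is *algebraic*. We have $u_i=0$ outside a nonempty set $\mathcal I_c$ of actuated nodes. The Hamiltonian is $H(\eta)=\sum_kH_k(\eta_k)$, where each $H_k\in C^2(\mathbb R^m)$ is strictly convex on an open convex set $\Omega$.

For the cost $\frac12\sum_{\mathcal I_c}q_i|u_i|^2$ with $q_i>0$, the optimal steady-state input is
$$
\bar u_i=\lambda/q_i\quad(i\in\mathcal I_c),\qquad 
\lambda=-\Big(\sum_{\mathcal I_c}q_i^{-1}\Big)^{-1}\sum_{\mathcal V}\delta_i .
$$
The injections $p=\bar u+\delta$ sum to zero. Every $p$ with zero sum arises in this way, by taking $\delta=p$. The assumption [11, (20)] reads as follows.

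**Feasibility condition:** there exists $\bar\eta\in\Omega^{\mathcal E}$ such that
$$
(B\otimes I)\nabla H(\bar\eta)=p. \tag{2}
$$

We call a state *physical* if $\eta=(B^T\otimes I)\theta$ for some nodal positions $\theta$. Physical states form an invariant set, on which (1) becomes
$$
\dot\theta=y,\qquad M\dot y=-Ay-\nabla U(\theta)+u-\bar u, \tag{3}
$$
where
$$
U(\theta)=H\big((B^T\otimes I)\theta\big)-p^T\theta .
$$
Optimal physical steady states are therefore the critical points of $U$. Note that $U$ is invariant under a common shift of all positions.

First let $m=1$. For an arc $e=(i,j)$ of edge $k$, define the flow $\mu_e(t)=B_{ik}H_k'(B_{ik}t)$. The next result does not require this flow to be monotone on the range where the equilibrium lies.

**Theorem 1.** *Let $m=1$, and let $a\in\mathbb R^{\mathcal E}$ satisfy $B\nabla H(a)=p$. Suppose that each arc $e$ has a number $b_e>0$ such that*
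$$
\mu_e(a_e+t)>\mu_e(a_e)\ \text{ for } 0<t<b_e,\qquad -a(C)<b_e\ \text{ for every cycle } C\ni e .
$$
*Then $U$ has a local minimum.*

**Proof.** See Appendix.

For example, if $\Omega=(-1,1)$, take $a=\bar\eta$ and $b_e=1-\bar\eta_e$. Then (2) yields a local minimum whenever all $|\bar\eta_k|<1/(N-1)$.

No polynomial bound of this kind holds in the multivariable case. We call a network *$\kappa$-regular* if $\Omega$ is the open unit ball and each edge has a weight $\gamma_k>0$ with
$$
\nabla H_k(0)=0,\qquad \gamma_kI\preceq\nabla^2H_k\preceq\kappa\gamma_kI\quad\text{on }\Omega .
$$

**Theorem 2.** *Fix $m\ge2$ and $\kappa>1$, and let $d=m(N-1)$.*

*(i) If a $\kappa$-regular network satisfies (2) with all $|\bar\eta_k|\le\big(4\sqrt m\,d\,(m\kappa)^d\big)^{-1}$, then $U$ has a local minimum whose edge states lie in $\Omega$.*

*(ii) There is $c>0$, depending only on $\kappa$, such that for all large $N$ some $\kappa$-regular network on $N$ nodes satisfies (2) with all $|\bar\eta_k|\le \exp(-cN)$, and yet $\inf_\theta|\nabla U(\theta)|>0$.*

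**Proof.** See Appendix.

Part (i) rests on a weight-independent bound for least squares. Finiteness of such bounds for nondiagonal weights is studied in [6], and our estimate adapts the determinant method of [3]. In part (ii), and in the later counterexamples, we use layered weights, a device familiar from [13].

## III. Control

The equilibrium in Theorem 2(i) lies in $\Omega^{\mathcal E}$, so [11, Theorem 4] applies to it. The one in Theorem 1 may lie outside this set and may be degenerate, so it needs a separate argument.

For $m=1$, the distributed controller of [11] is
$$
\dot\xi=-L_c\xi-D^Ty,\qquad u=D\xi . \tag{4}
$$
Here $L_c$ is the Laplacian of a connected undirected graph on $\mathcal I_c$. The matrix $D\in\mathbb R^{\mathcal V\times\mathcal I_c}$ has entries $D_{ii}=1/q_i$ and zeros elsewhere. The equilibria of (3), (4) are the points with $y=0$, $\xi=\lambda\mathbf 1$ and $\nabla U(\theta)=0$.

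**Theorem 3.** *Let $m=1$, let $H$ be real analytic, and let $\theta^*$ be a critical point of $U$.*

*(i) If $\theta^*$ is a local minimum, then the corresponding equilibrium of (3), (4) is Lyapunov stable. Every solution starting sufficiently near it converges to an equilibrium, so that $y\to0$ and $u\to\bar u$.*

*(ii) If $\nabla^2U(\theta^*)$ has a negative eigenvalue, then this equilibrium is unstable.*

**Proof.** See Appendix.

We say that the controller *succeeds* if (3), (4) has an equilibrium with the stability and convergence properties in (i).

**Remark 4.** Let $m$ be arbitrary and suppose that $\inf|\nabla U|>0$. Let one node be actuated and all others be algebraic. The latter satisfy $A_iy_i=-\nabla_iU$. Since $\sum_i\nabla_iU=0$, there is $c>0$ with $|y(t)|\ge c$ for every input, every physical initial state and every $t$. Thus no controller, even a centralized or time-varying one, achieves agreement on $y^*=0$.

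## IV. Case study

The microgrid of [11] consists of generators, inverters and frequency-dependent loads. It is (3) with
$$
m=1,\qquad H_k(\eta_k)=-\gamma_k\cos\eta_k,\qquad \Omega=(-\pi/2,\pi/2).
$$
The positions are voltage angles and the outputs are frequency deviations. With line weights $\Gamma=\operatorname{diag}(\gamma_k)\succ0$, condition (2) becomes
$$
B\Gamma\sin\bar\eta=p. \tag{5}
$$
A feasible vector is physical, modulo $2\pi$, exactly when $\bar\eta(C)\in2\pi\mathbb Z$ for all cycles. We relax these equations to inequalities that do not involve $\Gamma$.

**Cycle condition:** there exists $z\in\mathbb Z^{\mathcal E}$ such that
$$
\big|\bar\eta(C)-2\pi z(C)-2\bar\eta_e\big|<\pi\qquad\text{for every cycle } C \text{ and every } e\in C. \tag{6}
$$

Our main result states that this is the right relaxation.

**Theorem 5.** *For every connected graph $\mathcal G$ there is a closed set $\mathcal Z\subset\mathbb R^{\mathcal E}$ of measure zero such that the following hold for $\bar\eta\in\Omega^{\mathcal E}$.*

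*(i) If $\bar\eta$ satisfies (6), then the controller (4) succeeds in every microgrid on $\mathcal G$ for which (5) holds.*

*(ii) If $\bar\eta\notin\mathcal Z$ does not satisfy (6), then there is $\Gamma\succ0$ such that, for $p=B\Gamma\sin\bar\eta$, every equilibrium of (3), (4), if any exists, is unstable. This holds for all inertias, dampings, actuated sets, costs and communication graphs.*

**Proof.** See Appendix.

In particular, (6) describes the largest open set of feasible vectors that guarantee success for all line weights. This set is a finite union of open convex polytopes.

A cohesive equilibrium satisfies (5) and (6) with $\bar\eta(C)=2\pi z(C)$. Hence every injection accepted by a valid test for cohesive equilibria has a feasible vector satisfying (6). The inclusion is strict.

**Example 6.** Take a triangle with unit weights and $p=(P,-P,0)$, where $P\ge0$. The feasibility condition holds for all $P<2$.

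At an equilibrium, balance at node 3 gives either $\theta_1-\theta_2\equiv\pi$, in which case $P\le1$, or $\theta_1-\theta_3\equiv\theta_3-\theta_2\equiv x$ with $P=\sin2x+\sin x$. Thus a cohesive equilibrium exists only for $P<1+1/\sqrt2\approx1.707$. An equilibrium of any kind exists only for $P\le P^*\approx1.760$, the maximum being attained at $\cos x^*=(\sqrt{33}-1)/8$.

For $\bar\eta_{(1,2)}=a\ge0$ and $\bar\eta_{(1,3)}=\bar\eta_{(3,2)}=b\ge0$, condition (6) reads $a+2b<\pi$. The choice $(a,b)=t(\pi-2x^*,x^*)$ with $0\le t<1$ certifies every $P<P^*$.

Theorem 5 also determines which linewise limits make the feasibility condition sufficient.

**Corollary 7.** *Let $\alpha_k\in(0,\pi/2]$ for $k\in\mathcal E$. The controller succeeds in every microgrid on $\mathcal G$ that satisfies (5) with all $|\bar\eta_k|<\alpha_k$ if and only if $\sum_{k\in C}\alpha_k\le\pi$ for every cycle $C$.*

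**Proof.** See Appendix.

So the limit $\pi/2$ of [11] suffices exactly on trees. If the longest cycle has length $\ell$, the best uniform limit is $\pi/\ell$.

Theorem 5(ii) leaves open whether another controller could stabilize an unstable equilibrium. Over the class of all microgrids, this does not improve the constant in (6).

**Theorem 8.** *For every even $N\ge6$ and every $\tau>0$, there is a microgrid on $N$ nodes that satisfies (5) with*
$$
\max_k|\bar\eta_k|\le 2\pi/N,\qquad \sum_{k\in C}|\bar\eta_k|<\pi+\tau\quad\text{for every cycle } C,
$$
*and has $\inf|\nabla U|>0$. In particular, (6) holds with $z=0$ and right-hand side $\pi+\tau$. Yet, with one generator and $N-1$ loads, no input achieves $y\to0$ from any physical state.*

**Proof.** See Appendix.

## V. Conclusions

We have examined when the feasibility condition of [11] leads to output agreement from physical states. For lossless microgrids with arbitrary line weights, the answer is the cycle condition (6), up to a null set that we have not classified. No controller improves its constant over all microgrids. For $\kappa$-regular multivariable networks with fixed $m\ge2$ and $\kappa>1$, the worst-case admissible size of the feasible vector is $\exp(-\Theta(N))$. The exact exponential rate remains open. Condition (6) involves all cycles, and we do not claim an efficient test for it on general graphs.

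## VI. Appendix

**Proof of Theorem 1.** We use an alternative between cuts and paths, in the spirit of Minty's theory of monotone networks [10]. For $e=(i,j)$, put $t_e(\theta)=\theta_i-\theta_j-a_e$. Then $t_{-e}=-t_e$, $t(C)=-a(C)$ on every cycle, and
$$
\sum_{i\in S}\nabla_iU=\sum_{e\in\partial S}\big(\mu_e(a_e+t_e)-\mu_e(a_e)\big). \tag{7}
$$
Choose $\epsilon>0$ such that $N\epsilon<b_e$ and $N\epsilon-a(C)<b_e$ for all arcs $e$ and all cycles $C\ni e$. Define
$$
K=\Big\{\theta:\ \min_{e\in\partial S}t_e(\theta)\le\epsilon\ \text{ for all }\ \emptyset\ne S\subsetneq\mathcal V\Big\}.
$$
This set is closed. It is nonempty, because we can make $t$ vanish on a spanning tree.

Let $\theta\in K$, and call an arc *low* if $t_e\le\epsilon$. Every nonempty proper set of nodes is left by a low arc. Hence, for each arc $e=(i,j)$, there is a path $P$ of low arcs from $i$ to $j$. Either $P$ is $e$ itself, or $e$ and the reverse of $P$ form a cycle $C$, and then $t_e=t(P)-a(C)$. In both cases
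$$
t_e(\theta)<b_e. \tag{8}
$$
Applying (8) to both arcs of each edge shows that $K$ is compact modulo common shifts. Let $\theta^*$ minimize $U$ on $K$.

Suppose that $\min_{\partial S}t_e(\theta^*)=\epsilon$ for some $S$. By (8), every term on the right of (7) is positive. Lowering all positions in $S$ by a small amount therefore decreases $U$. This move increases $t_e$ only on arcs entering $S$, where $t_e\le-\epsilon$. So all low arcs remain low and the new point is in $K$, a contradiction.

All inequalities defining $K$ are thus strict at $\theta^*$. It is an interior point of $K$, and hence a local minimum of $U$. ∎

**Proof of Theorem 2.** *(i)* Let $\alpha$ denote the stated bound. Fix one position at zero, delete its row from $B$ to obtain $B_0$, and put $E=B_0\otimes I_m$. This matrix has $d$ independent rows, and all its minors are $0$ or $\pm1$. Let $W=\operatorname{blockdiag}(W_k)$ be symmetric with $\gamma_kI\preceq W_k\preceq\kappa\gamma_kI$, and let $\vartheta$ solve
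$$
EWE^T\vartheta=EW\bar\eta. \tag{9}
$$
Let $X$ be $E^T$ with column $r$ replaced by $\bar\eta$. By Cramer's rule and the Cauchy–Binet formula,
$$
\vartheta_r\det(EWE^T)=\det(EWX)=\sum_{|J|=|J'|=d}\det E_J\,\det W_{JJ'}\,\det X_{J'} .
$$
Expansion along column $r$ gives $|\det X_{J'}|\le d\alpha$.

Suppose that $J$ contains $n_k$ indices from block $k$. Then $\det W_{JJ'}=0$ unless $J'$ has the same counts. There are at most $\prod_k\binom m{n_k}\le m^d$ such sets $J'$, and for each of them $|\det W_{JJ'}|\le\kappa^d\prod_k\gamma_k^{n_k}$. Since $|\det E_J|=(\det E_J)^2$, we also have
$$
\sum_J|\det E_J|\prod_k\gamma_k^{n_k}=\det\big(E(\operatorname{diag}(\gamma_k)\otimes I)E^T\big)\le\det(EWE^T).
$$
Hence $|\vartheta_r|\le d(m\kappa)^d\alpha=1/(4\sqrt m)$.

For $\theta$ in the cube $\|\theta\|_\infty\le1/(4\sqrt m)$, the vector $\eta=E^T\theta$ has $|\eta_k|\le1/2$. Take
$$
W_k=\int_0^1\nabla^2H_k\big(\bar\eta_k+s(\eta_k-\bar\eta_k)\big)\,ds .
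$$
Then (9) defines a continuous map $\theta\mapsto\vartheta$ of the cube into itself. By Brouwer's theorem it has a fixed point, at which $E(\nabla H(\eta)-\nabla H(\bar\eta))=0$. This is a critical point of $U$, and $U$ is convex near it.

*(ii)* We build a linear network that amplifies a displacement exponentially, and then attach one nonlinear node. Let $m=2$ and identify $\mathbb R^2$ with $\mathbb C$. For $m>2$, extend the matrices below by identity blocks.

Choose an integer $n\ge3$ such that $\varphi=\pi/n$ satisfies $(1+\sin\varphi)/(1-\sin\varphi)\le\kappa$. Put $t=\tan\varphi$ and
$$
\zeta=\frac{1+\mathrm it}2,\qquad 
W_\pm=\begin{pmatrix}1+2t^2&\mp t\\ \mp t&1\end{pmatrix}.
$$
Both matrices have eigenvalues $1/(1+\sin\varphi)$ and $1/(1-\sin\varphi)$. Moreover, $W_+(1,t)^T=W_-(1,-t)^T$.

From distinct *parents* $x,x'\in\mathbb C$, form the *child* $x''=x+\zeta(x'-x)$. Reading $W_\pm$ in the rotated frame whose first axis points along $x'-x$, we have
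$$
W_+(x''-x)+W_-(x''-x')=0. \tag{10}
$$
Repeat this operation $n$ times, keeping $x$ and replacing the second parent by the latest child. Since $\zeta^n=-\rho$ with $\rho=(2\cos\varphi)^{-n}$, the last child is $x-\rho(x'-x)$. Its distance from $x'$ is $(1+\rho)|x'-x|$, and we can restart with these two points.

Starting from $x_0=0$ and $x_1=1$, generate $N-1$ points in this way. Two of them, $x_i$ and $x_j$, are real and satisfy
$$
x_i-x_j=(1+\rho)^{\lfloor (N-3)/n\rfloor}.
$$

Assign a node to each point, and let $\mathbf e$ be the first unit vector. Join nodes 0 and 1 by an edge with Hamiltonian $\frac12|\eta|^2$. Inject $\mathbf e$ at node 1 and $-\mathbf e$ at node 0. Join each child $l$ to its parents by edges whose Hamiltonians are quadratic forms with Hessians $\epsilon_lW_\pm$, in the frame used in (10).

We claim that the equilibrium with $\theta_0=0$ can be made arbitrarily close to $(x_l)$. This follows by induction on the nodes. The balance equation of the newest node makes its position a fixed linear function of its parents' positions, and by (10) this function maps the parent points to the child. Eliminating the node perturbs the nonsingular system for the earlier nodes by $O(\epsilon_l)$, which proves the claim.

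Fix weights for which the first coordinate $\Delta$ of $\theta_i-\theta_j$ is at least $(x_i-x_j)/2$. Let $\nu=\arccos(1/\kappa)$ and $\alpha=\pi/(\nu\Delta)$. Then $\alpha\le\exp(-cN)$ for some $c=c(\kappa)>0$ and all large $N$.

Add a node $v$, joined to $i$ and $j$ by edges with Hamiltonian $-\epsilon\nu^{-2}\sum_{r=1}^m\cos(\nu\eta^{(r)})$, where superscripts denote coordinates. The resulting network is $\kappa$-regular. Set $\bar\eta=\alpha\mathbf e$ on the arcs $(1,0)$, $(v,i)$, $(v,j)$, set $\bar\eta=0$ elsewhere, and define $p$ by (2).

The two new edges exert forces of size $O(\epsilon)$, uniformly in $\theta$. Hence every critical point has $\nu(\theta_i-\theta_j)^{(1)}=\pi+O(\epsilon)$. Balance at $v$ requires
$$
\sin\big(\nu(\theta_v-\theta_i)^{(1)}\big)+\sin\big(\nu(\theta_v-\theta_j)^{(1)}\big)=2\sin(\nu\alpha)>0 .
$$
The left side is $O(\epsilon)$, so there is no critical point for small $\epsilon$. Finally, with $\theta_0=0$, the function $|\nabla U|$ is periodic in $\theta_v$ and tends to infinity with the other positions. Its infimum is therefore attained, and is positive. ∎

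**Proof of Theorem 3.** *(i)* We combine an energy function with a cross term, as in [14], with Łojasiewicz's length argument, as in [1]. Below, $c$ and $c'$ are positive constants that may change from line to line. All estimates hold in a small bounded neighborhood of the equilibrium.

Put $\tilde\xi=\xi-\lambda\mathbf 1$ and $r=\nabla U-D\tilde\xi$, so that $\frac d{dt}(My)=-Ay-r$. Eliminating the algebraic outputs leaves a smooth ordinary differential equation, whose state we call $X$. Let
$$
V=\tfrac12y^TMy+\tfrac12|\tilde\xi|^2+U(\theta)-U(\theta^*)+\epsilon\,r^TMy .
$$
Then
$$
\dot V=-y^TAy-\tilde\xi^TL_c\tilde\xi-\epsilon|r|^2-\epsilon r^TAy+\epsilon\dot r^TMy,
$$
where $\dot r=(\nabla^2U+DD^T)y+DL_c\tilde\xi$. For small $\epsilon>0$, Young's inequality gives
$$
\dot V\le-c\big(|y|^2+|L_c\tilde\xi|^2+|r|^2\big).
$$
We have $\mathbf 1^Tr=-\mathbf 1^TD\tilde\xi$, and the map $\tilde\xi\mapsto(L_c\tilde\xi,\mathbf 1^TD\tilde\xi)$ is injective. With $\varrho=|y|+|\tilde\xi|+|\nabla U|$, we obtain
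$$
\dot V\le-c\varrho^2,\qquad |\dot X|\le c'\varrho. \tag{11}
$$

Near a local minimum, a short gradient step cannot take $U$ below $U(\theta^*)$. Therefore $U-U(\theta^*)\ge c|\nabla U|^2$, and so $V\ge0$ for small $\epsilon$.

The Łojasiewicz inequality [1] states that a real analytic $U$ satisfies $|U-U(\theta^*)|^\beta\le c'|\nabla U|$ near $\theta^*$, for some $\beta\in[\frac12,1)$. Since $V\le U-U(\theta^*)+c'\varrho^2$, it follows that $V^\beta\le c'\varrho$. While $V>0$, (11) now yields
$$
-\tfrac d{dt}V^{1-\beta}\ge c|\dot X| .
$$
If $V$ reaches zero, then (11) and $V\ge0$ force the solution to be at rest.

The length of a solution, as long as it stays in the neighborhood, is thus at most $c'V(X(0))^{1-\beta}$. This bound tends to zero as $X(0)$ approaches the equilibrium. Stability and convergence follow, and the limit is an equilibrium.

*(ii)* A number $s>0$ is an eigenvalue of the linearization whenever the symmetric matrix
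$$
T(s)=s^2M+sA+\nabla^2U(\theta^*)+sD(sI+L_c)^{-1}D^T
$$
is singular. Choose $v$ with $v^T\nabla^2U(\theta^*)v<0$. Since $\nabla^2U\,\mathbf 1=0$, we may add a multiple of $\mathbf 1$ to $v$ so that $\mathbf 1^TD^Tv=0$.

As $s\downarrow0$, we have $s(sI+L_c)^{-1}\to\mathbf 1\mathbf 1^T/|\mathcal I_c|$, so $v^TT(s)v<0$ for small $s$. For large $s$, we have $T(s)\succ0$. Hence $T(s)$ is singular for some $s>0$. ∎

The proof of Theorem 5 uses the following obstruction.

**Lemma 9.** *Let $\bar\eta\in(-\pi/2,\pi/2)^{\mathcal E}$. Let $T,T'$ be node-disjoint trees in $\mathcal G$, possibly single nodes, and let $\theta^0$ satisfy $\theta^0_i-\theta^0_j=\bar\eta_{(i,j)}$ on their arcs. Let $e_l=(i_l,j_l)$ be distinct arcs from $T$ to $T'$, and put $a_l=\bar\eta_{e_l}$ and $\psi_l=\theta^0_{i_l}-\theta^0_{j_l}$. Suppose that some $w_l>0$ satisfy*
$$
\Big|\sum_lw_l\exp(\mathrm i\psi_l)\Big|<\Big|\sum_lw_l\sin a_l\Big|. \tag{12}
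$$
*Then there is $\Gamma\succ0$ such that, for $p=B\Gamma\sin\bar\eta$, the Hessian of $U$ has a negative eigenvalue at every critical point.*

**Proof.** Extend $T\cup T'$ to a spanning forest $F$ with two components by attaching the remaining nodes one at a time. Give weight 1 to the edges of $F$, weight $\epsilon w_l$ to $e_l$, and weight $\epsilon^2$ to all other edges.

Suppose that critical points with positive semidefinite Hessian exist for a sequence $\epsilon\to0$. Modulo $2\pi$, a subsequence converges to some $\theta$. With $\eta=B^T\theta$, the limit satisfies
$$
B_F(\sin\eta_F-\sin\bar\eta_F)=0,\qquad B_F\operatorname{diag}(\cos\eta_F)B_F^T\succeq0 .
$$
Since $B_F$ has full column rank, $\sin\eta_k=\sin\bar\eta_k$ and $\cos\eta_k\ge0$ on $F$. Thus $\eta_k\equiv\bar\eta_k$ modulo $2\pi$ on $F$, and $\eta_{e_l}\equiv\psi_l+x$ for a common number $x$.

Now sum the balance equations over the component containing $T$, divide by $\epsilon$, and pass to the limit. This gives $\sum_lw_l\sin(\psi_l+x)=\sum_lw_l\sin a_l$, contradicting (12). ∎

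**Proof of Theorem 5.** *(i)* Put $a=\bar\eta-2\pi z$ and $b_e=\pi-2\bar\eta_e$. Then $B\Gamma\sin a=p$, and for $0<t<b_e$,
$$
\sin(a_e+t)-\sin a_e=2\cos(\bar\eta_e+t/2)\sin(t/2)>0 .
$$
Condition (6) gives $-a(C)<b_e$ for $e\in C$. Apply Theorem 1 and Theorem 3(i).

*(ii)* By Theorem 3(ii), it suffices to show that, outside $\mathcal Z$, either Lemma 9 applies or (6) holds. Put
$$
g(C,e)=\bar\eta(C)-2\bar\eta_e,\qquad e\in C .
$$
This is a nonzero linear function of $\bar\eta$. Include in $\mathcal Z$ the hyperplanes on which some $g(C,e)$ is an odd multiple of $\pi$.

*Step 1: one cycle.* Suppose that an odd multiple of $\pi$ lies strictly between $g(C,e)$ and $g(C,f)$ for two arcs $e,f\in C$. Deleting these arcs splits $C$ into two paths $T,T'$. Use $e_1=e$ and $e_2=-f$ in Lemma 9. With $\phi=\bar\eta(C)-\bar\eta_e-\bar\eta_f$, we have
$$
\psi_2-\psi_1=\phi,\qquad g(C,e)=\phi-a_1-a_2,\qquad g(C,f)=\phi+a_1+a_2 .
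$$
For $w_l=1/\cos a_l$, direct expansion gives
$$
\begin{aligned}
\Big|\sum_lw_l\exp(\mathrm i\psi_l)\Big|^2-\Big(\sum_lw_l\sin a_l\Big)^2
&=2w_1w_2\big(\cos\phi+\cos(a_1+a_2)\big)\\
&=4w_1w_2\cos\frac{g(C,e)}2\cos\frac{g(C,f)}2 .
\end{aligned}
$$
The two values of $g$ differ by less than $2\pi$, so the last two cosines have opposite signs. Thus (12) holds.

If this situation never occurs, then every cycle has a unique integer $n(C)$ such that
$$
|g(C,e)-2\pi n(C)|<\pi\qquad\text{for all } e\in C. \tag{13}
$$
Reversing $C$ changes the sign of $n(C)$. It remains to see whether these integers come from a single vector $z$.

*Step 2: three paths.* Let $P_1,P_2,P_3$ be distinct, internally disjoint paths from a node $s$ to a node $s'$. Let $C_{lj}$ be $P_l$ followed by the reverse of $P_j$. Suppose that the identity
$$
n(C_{12})+n(C_{23})+n(C_{31})=0 \tag{14}
$$
fails. Let $e_l$ be the first arc of $P_l$. Take $T=\{s\}$, let $T'$ be the union of the remaining parts of the paths, and normalize $\theta^0_s=\theta^0_{s'}=0$. Then $\psi_l=a_l-\bar\eta(P_l)$, and
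$$
\psi_j-\psi_l=\tfrac12\big(g(C_{lj},e_l)+g(C_{lj},-e_j)\big).
$$
By (13), the numbers $\chi_{lj}=\psi_j-\psi_l-2\pi n(C_{lj})$ lie in $(-\pi,\pi)$. The sum $\chi_{12}+\chi_{23}+\chi_{31}$ is a nonzero multiple of $2\pi$, so its three terms are nonzero and have the same sign. The same is then true of
$$
v_1=\sin(\psi_3-\psi_2),\qquad v_2=\sin(\psi_1-\psi_3),\qquad v_3=\sin(\psi_2-\psi_1).
$$
These numbers satisfy $\sum_lv_l\exp(\mathrm i\psi_l)=0$ identically. Hence (12) holds with $w_l=|v_l|$, unless $\sum_lv_l\sin a_l=0$.

The last sum is an analytic function of $\bar\eta$, and it is not identically zero. Indeed, the $v_l$ do not depend on $a_1,a_2,a_3$, and $v_1\not\equiv0$ because at most one of the paths is a single edge. Include its zero set in $\mathcal Z$, for each of the finitely many triples of paths. This completes the definition of $\mathcal Z$, which is closed and has measure zero.

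*Step 3: a common integer vector.* We may now assume (14) for all such triples. The following induction is the integer analogue of a standard fact about signed graphs [15].

Fix a spanning tree. Choose $z\in\mathbb Z^{\mathcal E}$, vanishing on the tree, such that $z(C)=n(C)$ on the fundamental cycles. We prove this equality for all cycles by induction on the number $h$ of their edges outside the tree. The case $h=1$ holds by construction.

For $h\ge2$, deleting those edges splits $C$ into $h$ pieces. Let $P$ be a shortest tree path joining two different pieces. It has no edge and no interior node on $C$. Each of the two parts of $C$ between the ends of $P$ contains an edge outside the tree. So the two cycles that these parts form with $P$ each have fewer than $h$ such edges. Both $n$ and $z$ satisfy (14), and therefore $n(C)=z(C)$.

Now (13) is exactly (6). ∎

**Proof of Corollary 7.** If all cycle sums are at most $\pi$, then $|g(C,e)|\le\sum_{k\in C}|\bar\eta_k|<\pi$. So (6) holds with $z=0$.

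Conversely, suppose that $\Sigma=\sum_{k\in C}\alpha_k>\pi$, and write $\alpha(e)$ for the limit on the edge of an arc $e$. Fix $e\in C$. Put $\bar\eta_e=-t\alpha(e)$, put $\bar\eta_f=t\alpha(f)$ on the other arcs of $C$, and put $\bar\eta=0$ elsewhere. Then
$$
g(C,e)=t\Sigma,\qquad g(C,f)=t\big(\Sigma-2\alpha(e)-2\alpha(f)\big).
$$
For $t<1$ slightly above $\pi/\Sigma$, the number $\pi$ lies strictly between these values. Step 1 above, which does not use $\mathcal Z$, gives line weights with no stable equilibrium. ∎

**Proof of Theorem 8.** Let $N=2n$ and $a=\pi/n$. Choose $\beta\in(a/2,a]$ with $2n\beta<\pi+\tau$.

Take a path on nodes $1,\dots,n$, with unit weights and $\bar\eta_{(j,j+1)}=a$. For $j=1,\dots,n$, add a node $v_j$ joined to $j$ and $j+1$, where $n+1$ means 1. Give the new edges weight $\epsilon$, and put $\bar\eta=\beta$ on both arcs pointing to $v_j$. Define $p$ by (5).

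Every cycle is either a triangle or passes once around the ring. Since $a<2\beta$, the sum of $|\bar\eta_k|$ over any cycle is at most $2n\beta$.

At a critical point, balance at $v_j$ reads
$$
\sin(\theta_j-\theta_{v_j})+\sin(\theta_{j+1}-\theta_{v_j})=2\sin\beta .
$$
This requires
$$
\Big|\cos\frac{\theta_j-\theta_{j+1}}2\Big|\ge\sin\beta>\sin\frac a2,\qquad j=1,\dots,n. \tag{15}
$$

Suppose that critical points exist for a sequence $\epsilon\to0$, and take a limit point modulo $2\pi$. It satisfies (15), and also $\sin(\theta_j-\theta_{j+1})=\sin a$ for $j<n$. Each of these differences is thus $a$ or $\pi-a$ modulo $2\pi$, and (15) excludes $\pi-a$. Therefore $\theta_1-\theta_n\equiv(n-1)a=\pi-a$, which contradicts (15) for $j=n$.

Hence $U$ has no critical point for small $\epsilon$. Since $\nabla U$ is periodic, $\inf|\nabla U|>0$. The last assertion follows from Remark 4. ∎
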